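\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\allowdisplaybreaks

\begin{document}
\title{Bayesian nonparametric count-min sketches with many hash functions:
exact posterior, normal limit and a phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The count-min sketch (CMS) summarizes a stream of $m$ tokens through $N$ hash functions with $J$ buckets each. Under a Pitman-Yor process prior with parameter $(\alpha,\theta)$, Dolera, Favaro and Peluchetti (\textit{JMLR} 2023) computed the posterior distribution of a token's frequency given one counter. Beraha, Favaro and Sesia extended this to all the counters of one hash function. We obtain the exact posterior given any set of counters of any number of hash functions, and we study it as $m$ and $N$ grow with $J$ fixed. For $\alpha>0$ we prove a Bernstein-von Mises theorem, with no restriction on the relative size of $m$ and $N$: given the whole sketch, the posterior is asymptotically a discrete Gaussian distribution with variance of order $m^2/N$. Exact recovery is therefore possible if and only if $N/m^2\to\infty$. No function of the minimum counter comes close to this accuracy. For the Dirichlet process, $\alpha=0$, there is a phase transition at $\theta=(J-1)/\log J$. Below it, any $N\gg(\log m)^2$ gives exact recovery, although the CMS needs a power of $m$. Above it, every estimator needs a power of $m$.
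\end{abstract}

\section{Introduction}\label{sec1}

A sketch is a small randomized summary of a data stream, from which one recovers statistics that would be too expensive to store. The basic such statistic is the number of occurrences of a token, known as a point query. The count-min sketch (CMS) of \citet{CM05} sends each of $m$ tokens to one of $J$ buckets under each of $N$ hash functions, and keeps the $N\times J$ bucket counts. It answers a point query with the minimum of the $N$ counters that contain the token, which we call the queried counters.

The Bayesian nonparametric (BNP) approach replaces this minimum by a posterior distribution. It was introduced by \citet{Cai18} for the Dirichlet process (DP) prior. The main theorem of \citet[Theorem 3 of the arXiv version]{DFP23} treats the Pitman-Yor process (PYP) prior, which describes power-law streams, and gives the posterior of a point query given one counter. \citet{BFS24} conditioned on all $J$ counters of one hash function, under Poisson-Kingman priors. For $N\geq2$, \citet{Cai18} and \citet{DFP23} multiply the one-counter posteriors. As \citet{BFS25} point out, this requires an independence between rows that does not hold; they propose a smoothed multi-view estimator instead. In a different regime, with $N$ fixed and $J\to\infty$, \citet{Ting18} derived likelihood-based and Bayesian estimators from the empirical distribution of the counters.

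\citet{DFP23} close with two questions on arbitrary $N$. They conjecture that, under suitable assumptions, the large $m$ posterior involves only the minimum of the queried counters, and they ask for a central limit theorem. Both questions were phrased for the product formula. We study them for the posterior that this formula was meant to represent.

\subsection{Our contributions}

Theorem \ref{teo_exact} gives the posterior of a point query given any set of counters, for every $N$. It contains the main theorem of \citet{DFP23} and the PYP formula of \citet{BFS24}. Its proof is short, and most of our work goes into determining how this posterior behaves.

For power-law streams, Theorem \ref{teo_bvm} shows that the posterior given the whole sketch is close in total variation to a discrete Gaussian distribution, whose centre and variance are explicit statistics. This holds however $m$ and $N$ tend to infinity. The posterior has width of order $m/\sqrt N$. By contrast, Proposition \ref{prop_min} shows that the minimum counter does not locate the frequency within $mN^{-\epsilon}$, for any $\epsilon>0$. Theorem \ref{teo_rec} concerns the number of hash functions needed to recover the frequency exactly. The threshold is $m^2$ for every power-law PYP. For the DP it drops from a power of $m$ to at most $(\log m)^2$ when the mass parameter falls below $(J-1)/\log J$. In contrast with the decoder of \citet{Lu08}, no list of the other tokens is available to us.

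Several of our tools come from other problems. The exchangeability of the errors within a row was exploited by \citet{Ting18}. We use it as symmetry is used in adaptive estimation of a location \citep{Stone75,Bickel82}. For $J=2$ our critical value is $1/\log2$, which is the known threshold for subset sums of the cycle lengths of Ewens permutations \citep{Brito18}. It compares an entropy with a contraction rate, as for random Bernoulli convolutions \citep{PSS06}. Our proof of Theorem \ref{teo_rec} borrows counting by flags of subspaces from \citet{FGK23}, Fourier second moments from \citet{EFG17}, and smoothing by convolution from \citet{Shm14}.

\subsection{Organization of the paper}

Section \ref{sec2} introduces the model and derives the exact posterior. Section \ref{sec3} presents the normal limit and the thresholds for exact recovery. Section \ref{sec4} discusses what remains open. All proofs other than that of Theorem \ref{teo_exact} are in the appendices.

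\section{The posterior distribution under many hash functions}\label{sec2}

\subsection{The PYP prior and the sketch}

Fix $\alpha\in[0,1)$, $\theta>-\alpha$ and $J\geq2$. Let $P=\sum_{i\geq1}P_i\delta_{V_i}\sim\text{PYP}(\alpha,\theta;\nu)$. That is, $P_i=B_i\prod_{j<i}(1-B_j)$ with independent $B_i\sim\text{Beta}(1-\alpha,\theta+i\alpha)$, and the $V_i$'s are i.i.d.\ from a non-atomic $\nu$, independently of the weights. The DP is the case $\alpha=0$. Write $(x)_{(n)}$ for the rising factorial. A sample of size $n$ from $P$ induces a given partition, with block sizes $a_1,\ldots,a_K$, with probability
\begin{equation}\label{eppf}
\frac{\prod_{i=1}^{K-1}(\theta+i\alpha)}{(\theta+1)_{(n-1)}}\prod_{i=1}^K(1-\alpha)_{(a_i-1)}.
\end{equation}
The limiting frequencies of the types, in order of appearance, have the law of $(P_i)_{i\geq1}$. If $\alpha>0$, then $x^\alpha\#\{i:P_i\geq x\}$ has almost surely a positive finite limit as $x\to0$. If $\alpha=0$, then $K/\log n\to\theta$ almost surely. See \citet[Chapter 3]{Pit06} for these facts.

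Let $X_1,\ldots,X_{m+1}$ be a random sample from $P$, and let $h_1,\ldots,h_N$ be hash functions with values in $[J]=\{1,\ldots,J\}$. The point query and the sketch $\mathbf C$ are
\[
f=\#\{i\leq m:X_i=X_{m+1}\},\qquad C_{n,j}=\#\{i\leq m:h_n(X_i)=j\}.
\]
We assume throughout that
\begin{itemize}
\item[(H)] the vectors $(h_1(V_i),\ldots,h_N(V_i))$, $i\geq1$, are i.i.d.\ uniform on $[J]^N$ and independent of the weights.
\end{itemize}
This holds for fully random hashing. It also holds for fixed hash functions whose $J^N$ cells have equal $\nu$-measure, which for $N=1$ is the property used in the proofs of \citet{DFP23}. We shift each row cyclically so that $h_n(X_{m+1})=1$. The buckets of the other types remain i.i.d.\ uniform, and the queried counters are $C_{1,1},\ldots,C_{N,1}$.

\subsection{The exact posterior}

Let $O\subseteq[N]\times[J]$ be a set of observed counters, with an indeterminate $z_{n,j}$ for each of its elements. For $\mathbf j\in[J]^N$ set $z_{\mathbf j}=\prod_{n:(n,j_n)\in O}z_{n,j_n}$, and let $\mathbf 1=(1,\ldots,1)$. Define
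\[
\Phi(y,z)=\Big(J^{-N}\sum_{\mathbf j\in[J]^N}(1-yz_{\mathbf j})^\alpha\Big)^{-(\theta+\alpha)/\alpha}
\]
for $\alpha>0$, and $\Phi(y,z)=\prod_{\mathbf j}(1-yz_{\mathbf j})^{-\theta/J^N}$ for $\alpha=0$. Square brackets denote extraction of a coefficient.

\begin{theorem}\label{teo_exact}
For all $m,N\geq1$, every $O$, every value $\mathbf c$ of $\mathbf C_O=(C_{n,j})_{(n,j)\in O}$ of positive probability, and $l=0,\ldots,m$,
\begin{equation}\label{exact}
\Pr[f=l\mid\mathbf C_O=\mathbf c]=\frac{(1-\alpha)_{(l)}}{l!}\,
\frac{[y^mz^{\mathbf c}]\,(yz_{\mathbf 1})^l\,\Phi(y,z)}{[y^mz^{\mathbf c}]\,(1-yz_{\mathbf 1})^{\alpha-1}\,\Phi(y,z)}.
\end{equation}
\end{theorem}

\begin{proof}
On $\{f=l\}$ the block of $X_{m+1}$ has size $l+1$. To sum over partitions with $k$ further blocks, sum over ordered sizes $n_1+\cdots+n_k=m-l$ with weight $m!/(l!\,k!\,n_1!\cdots n_k!)$. By (H), a further block of size $n$ multiplies the generating function of $\mathbf C_O$ by $J^{-N}\sum_{\mathbf j}z_{\mathbf j}^n$. Hence \eqref{eppf} gives
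\[
\E[z^{\mathbf C_O};f=l]=\frac{m!}{(\theta+1)_{(m)}}\frac{(1-\alpha)_{(l)}}{l!}\,[y^m]\,(yz_{\mathbf 1})^l\sum_{k\geq0}\frac{W^k}{k!}\prod_{i=1}^k(\theta+i\alpha),
\]
where $W=J^{-N}\sum_{\mathbf j}\sum_{n\geq1}(1-\alpha)_{(n-1)}(yz_{\mathbf j})^n/n!$. For $\alpha>0$ the sum over $k$ is $(1-\alpha W)^{-(\theta+\alpha)/\alpha}$, and $1-\alpha W=J^{-N}\sum_{\mathbf j}(1-yz_{\mathbf j})^\alpha$. For $\alpha=0$ the sum is $e^{\theta W}$. In both cases it equals $\Phi$. Extracting $z^{\mathbf c}$ gives the joint probability, and summing over $l$ gives the denominator.
\end{proof}

The series $(1-(1-x)^\alpha)^k/k!$ is the exponential generating function of the generalized factorial coefficients. Expanding $\Phi$ accordingly, the case $N=1$, $O=\{(1,1)\}$ is the main theorem of \citet{DFP23}. The case $N=1$, $O=\{1\}\times[J]$ is Equation (8) of \citet{BFS24}. The function $\Phi$ is a multivariate Markov-Krein transform, of the kind studied by \citet{KT04}. If $O$ consists of the queried counters and $\alpha>0$, then
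\[
\Phi(y,z)=\bigg(\sum_{S\subseteq[N]}\frac{(J-1)^{N-|S|}}{J^N}\Big(1-y\prod_{n\in S}z_{n,1}\Big)^\alpha\bigg)^{-(\theta+\alpha)/\alpha}.
\]

\begin{remark}
The product formula can misstate posterior odds by a factor exponential in $N$. Let $m=2$, and let every queried counter equal $1$. The odds of $f=0$ against $f=1$ are $(2/J)^N(\theta+2\alpha)/(2-2\alpha)$. The product formula multiplies them by $\{(\theta+2\alpha)/(\theta+\alpha+1)\}^{N-1}$, because it counts the event $X_1\neq X_2$ once in each row.
\end{remark}

\section{Large sample behaviour of the posterior}\label{sec3}

Let $\Pi$ be the posterior \eqref{exact} given the whole sketch. Probabilities and expectations refer to the joint law of $P$, the stream and the hash values.

\subsection{A Bernstein-von Mises theorem under power-law streams}

Set $d=J-1$, let $e_1,\ldots,e_d$ be the standard basis of $\R^d$, and put
\[
v_1=-(1,\ldots,1)/J,\qquad v_{j+1}=v_1+e_j.
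\]
The $v_j$'s sum to zero, and every permutation of them extends to a linear map of $\R^d$. Given $m$, row $n$ is equivalent to the vector $Z_n=\sum_jC_{n,j}v_j$. Index the atoms so that the first one is the query, and let the $U_i$'s be i.i.d.\ uniform on $[J]$. For $\alpha>0$, given the weights, $\sum_{i\geq2}P_iv_{U_i}$ has a smooth density $g$ (Lemma \ref{lem_llt}). Define
\[
I=\int_{\{g>0\}}\frac{(v_1\cdot\nabla g)^2}{g}.
\]

We now define statistics that estimate $f$ and $I$. Start from
\[
\tilde f=\frac1N\sum_{n=1}^N\frac{JC_{n,1}-m}{J-1},
\]
the average of the debiased counters of \citet{DR07}. Given the stream, it is unbiased. Its variance is the sum of the squared frequencies of the other types, divided by $(J-1)N$. Thus
\begin{equation}\label{mean}
\E[(\tilde f-f)^2\mid\text{stream}]\leq m^2/N.
\end{equation}
For $D\geq1$, let the vector $\psi$ be a basis of the space $\mathcal P_D$ of polynomials on $\R^d$ of degree at most $D$ whose average over the $J!$ permutations is zero. Let $\bar\psi$, $\hat\Sigma$ and $\hat b$ be the averages of $\psi$, $\psi\psi^\top$ and $v_1\cdot\nabla\psi$ over the $N$ points $(Z_n-\tilde fv_1)/m$. Set
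\[
\hat I=\hat b^\top\hat\Sigma^{-1}\hat b,\qquad
\hat f=\tilde f+\frac{m}{\hat I}\,\hat b^\top\hat\Sigma^{-1}\bar\psi,
\]
with $(\hat f,\hat I)=(\tilde f,1)$ when these are undefined. Let $\mathcal N_\Z(x,s^2)$ be the law on $\Z$ with masses proportional to $\exp\{-(l-x)^2/(2s^2)\}$.

\begin{theorem}\label{teo_bvm}
Let $\alpha\in(0,1)$. Then $0<I<\infty$ almost surely. If $D=D(m\wedge N)$ tends to infinity slowly enough, then, as $m\wedge N\to\infty$,
\[
\E\,\TV\Big(\Pi,\ \mathcal N_\Z\Big(\hat f,\frac{m^2}{N\hat I}\Big)\Big)\longrightarrow0.
\]
Moreover, $\hat I\to I$ in probability, and $(N\hat I)^{1/2}(\hat f-f)/m$ converges in distribution to a standard Gaussian random variable.
\end{theorem}

The proof is in Appendix \ref{app_bvm}. The theorem covers the continuous regime $N\ll m^2$, the lattice regime $N\asymp m^2$ and the degenerate regime $N\gg m^2$. For a given $D$, the approximating distribution is computed without knowing $(\alpha,\theta)$. The next result compares it with the CMS estimate $\hat f^{\text{(CMS)}}=\min_nC_{n,1}$.

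\begin{proposition}\label{prop_min}
Let $\alpha\in(0,1)$ and $\epsilon>0$. With the supremum taken over all functions $\phi$,
\[
\lim_{N\to\infty}\limsup_{m\to\infty}\ \sup_\phi\ \Pr\big[|\phi(\hat f^{\text{\rm(CMS)}})-f|\leq mN^{-\epsilon}\big]=0.
\]
\end{proposition}

The proof is in Appendix \ref{app_min}. By \eqref{mean}, the posterior mean has mean squared error at most $m^2/N$, even if only the queried counters are observed. For every large $N$, therefore, it is not within $o_p(m)$ of any function of their minimum as $m\to\infty$. The conjectured reduction to the minimum thus fails for the actual posterior, at every fixed width $J$ and every $\alpha>0$.

\subsection{Exact recovery and a phase transition}

Let $\rho_{m,N}=\E\max_l\Pi(l)$. This is the probability that the posterior mode equals $f$, and no estimator based on the sketch does better. It is non-decreasing in $N$.

\begin{theorem}\label{teo_rec}
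Let $m\to\infty$ and $N=N(m)\geq1$.
\begin{itemize}
\item[i)] If $\alpha\in(0,1)$, then $\rho_{m,N}\to1$ if and only if $N/m^2\to\infty$. Moreover, $\rho_{m,N}\to0$ if $N/m^2\to0$.
\item[ii)] If $\alpha=0$ and $\theta\log J<J-1$, then $\rho_{m,N}\to1$ if $N/(\log m)^2\to\infty$, and $\rho_{m,N}\to0$ if $N/\log m\to0$.
\item[iii)] If $\alpha=0$ and $\theta\log J>J-1$, then there is $\gamma=\gamma(\theta,J)>0$ such that $\rho_{m,N}\to0$ if $N\leq m^\gamma$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app_rec}. For comparison, if the stream contains $K$ other types, then the CMS is exact with probability at most $N(1-1/J)^K$. Under the DP it therefore needs $N\geq m^{\theta\log(J/(J-1))-o(1)}$. In case ii) the posterior mode succeeds with exponentially fewer hash functions.

The critical value has a simple interpretation. Under the DP there are about $\theta\log m$ types, so a row arises from one of about $m^{\theta\log J}$ allocations, while it has about $m^{J-1}$ conceivable values. Below the threshold the law of a row is sparse, and it is far from all its translates. Above the threshold it barely changes under short translations.

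\section{Discussion}\label{sec4}

We have extended the posterior of \citet{DFP23} to arbitrarily many hash functions, obtained its normal limit under power-law streams, and located the boundary between polylogarithmic and polynomial recovery under the DP.

Some questions are not settled. Part ii) of Theorem \ref{teo_rec} leaves a gap between $\log m$ and $(\log m)^2$. We have not found the best exponent in part iii), nor treated the critical value. Part ii) is a statement about information, and we do not know a fast algorithm for the posterior mode. Finally, our limits keep $J$ fixed and assume that the stream follows the prior. Versions that are uniform in $J$, or that hold under misspecification, would be of practical interest.

\appendix

\section{An auxiliary lemma}\label{app_aux}

Below, $C$ and $c$ are positive constants that may change from line to line. They never depend on $m$ or $N$.

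By exchangeability, we may take the query to be the first token of one infinite sample, and the stream to be the next $m$ tokens. List the types in order of appearance, and let $a_i$ count type $i$ among these $m+1$ tokens. Then $f=a_1-1$, $\sum_i|a_i/m-P_i|\to0$ almost surely, and
\begin{equation}\label{row}
Z_n=fv_1+\sum_{i\geq2}a_iv_{U_{n,i}},
\end{equation}
where the labels $U_{n,i}$ are i.i.d.\ uniform on $[J]$ and independent of the sample's partition. Conditioning on the stream will mean conditioning on the partition of the infinite sample. Counting partitions in \eqref{eppf}, the law of $a=(a_1,\ldots,a_K,0,\ldots)$ is
\begin{equation}\label{ordered}
\pi(a)=\frac{(m+1)!\prod_{i=1}^{K-1}(\theta+i\alpha)}{(\theta+1)_{(m)}}\prod_{i=1}^K\frac{(1-\alpha)_{(a_i-1)}}{(a_i-1)!\,(a_i+\cdots+a_K)}.
\end{equation}
For $r>0$, call $a$ \emph{$(k,r)$-good} if $a_1,\ldots,a_k\geq r$.

\begin{lemma}\label{lem_flat}
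Let $w\in\Z^k$ be non-zero with zero sum. If $a$ is $(k,r)$-good and $t\in\Z$ satisfies $|t|\|w\|_1\leq r/2$, then
\[
\Big|\log\frac{\pi(a+tw)}{\pi(a)}\Big|\leq\frac{Ck|t|\|w\|_1}{r}.
\]
If a set of $(k,r)$-good vectors meets each line $a+\Z w$ in at most $n$ points, then it has probability at most $Cnk\|w\|_1/r$. Here $C$ depends only on $\alpha$.
\end{lemma}

\begin{proof}
Each unit change of $a_i$ multiplies $(1-\alpha)_{(a_i-1)}/(a_i-1)!$ by $(1-\alpha/x)^{\pm1}$, for an integer $x\geq r/2$. Only the first $k$ tail sums in \eqref{ordered} change. Each is at least $r$ and changes by at most $|t|\|w\|_1$. This proves the first claim. In particular, the points $a+tw$ with $0\leq t\leq r/(2k\|w\|_1)$ have probability at least $c\pi(a)$. So a good point carries at most a fraction $Ck\|w\|_1/r$ of the probability of its line.
\end{proof}

\section{Proof of Theorem \ref{teo_bvm}}\label{app_bvm}

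We reveal all frequencies except those of types $1$ and $k$, which leaves a one-dimensional posterior. We show that it is close to a Gaussian law that depends only on the sketch, and then average over the revealed information. In this appendix, constants may depend on the weights.

\subsection{A local limit theorem}

For $k\geq2$, let $g_k$ be the conditional density of $\sum_{i\notin\{1,k\}}P_iv_{U_i}$, and let $R=\sum_{i\notin\{1,k\}}a_iv_{U_i}$. Given the stream, $R$ lies in a coset of $\Z^d$.

\begin{lemma}\label{lem_llt}
Almost surely, $g$ and $g_k$ exist, are smooth and are supported in the convex hull of the $v_j$'s, and $\|g_k-g\|_{C^2}\to0$ as $k\to\infty$. For fixed $k$ there are functions $G_m$ on $\R^d$ such that $m^d\Pr[R=x\mid\text{\rm stream}]=G_m(x/m)$ on this coset, and $\|G_m-g_k\|_{C^2}\to0$ in probability.
\end{lemma}

\begin{proof}
Let $\chi(\xi)=J^{-1}\sum_je^{\mathrm i\xi\cdot v_j}$, and let $|\xi|$ be the maximum norm. Then $|\chi(\xi)|\leq1-c$ for $\pi/4\leq|\xi|\leq\pi$. For small $x$, at least $cx^{-\alpha}$ weights lie in $[x,2x)$. Hence $\varphi_k(\xi)=\prod_{i\notin\{1,k\}}\chi(P_i\xi)$ is bounded in modulus by $Ce^{-c|\xi|^\alpha}$, uniformly in $k$. Fourier inversion and dominated convergence give the first assertion.

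Let $G_m$ be the inverse Fourier transform of
\[
\varphi_{k,m}(\xi)=\mathbf 1\{|\xi|\leq\pi m\}\prod_{i\notin\{1,k\}}\chi(a_i\xi/m).
\]
It has the required values on the coset, and $\varphi_{k,m}\to\varphi_k$ locally uniformly. It remains to bound the tails of $\varphi_{k,m}$.

Condition on the ranked weights, so that the counts in the stream are multinomial. Let $\delta$ be small. For $1\leq2^s\leq\delta m$, there are $n_s\geq c(m/2^s)^\alpha$ atoms with expected count in $[2^s,2^{s+1})$. By the Poisson and normal approximations, each has its actual count in this interval with probability at least an absolute constant $c_0>0$. The events that different multinomial counts exceed a level are non-positively correlated. So the number of these atoms with count in the interval is a difference of two variables with variance at most $n_s/4$. By Chebyshev's inequality it is at least $c_0n_s/2$, except with probability $C/n_s$. These probabilities sum to at most $C\delta^\alpha$.

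For $\pi/\delta\leq|\xi|\leq\pi m$, take the largest $s\geq0$ with $(2^{s+1}-1)|\xi|\leq\pi m$. Then $2^s\leq\pi m/|\xi|\leq\delta m$, and every integer $x\in[2^s,2^{s+1})$ satisfies $\pi/4\leq x|\xi|/m\leq\pi$. Omitting types $1$ and $k$ loses at most two factors. Thus, with probability at least $1-C\delta^\alpha$, we have $|\varphi_{k,m}(\xi)|\leq Ce^{-c|\xi|^\alpha}$ for all $|\xi|\geq\pi/\delta$. Since $\delta$ is arbitrary, $\int(1+|\xi|^2)|\varphi_{k,m}-\varphi_k|\to0$ in probability.
\end{proof}

\subsection{Scores}

Write $\|\cdot\|$ for the norm of $L^2(g)$. We have $g(x)=J^{-1}\sum_jg_k(x-P_kv_j)$. On $\{g>0\}$ define
\[
\zeta=-\frac{v_1\cdot\nabla g}{g},\qquad
\zeta^{(k)}(x)=\frac1{Jg(x)}\sum_j(v_j-v_1)\cdot\nabla g_k(x-P_kv_j).
\]
By Taylor's formula, a non-negative function $u$ on $\R^d$ satisfies Glaeser's inequality $\|\nabla u\|_2^2\leq2u\sup\|\nabla^2u\|_{\rm op}$. Therefore $\zeta^2g$ and $(\zeta^{(k)})^2g$ are bounded, uniformly in $k$. It follows that $I=\|\zeta\|^2<\infty$. Since $\sum_jv_j=0$, dominated convergence also gives $\|\zeta^{(k)}-\zeta\|\to0$.

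The density $g$ is invariant under the permutations, so $\zeta$ has average zero over them. Polynomials are dense in $L^2(g)$, and averaging is an orthogonal projection that does not raise degrees. Hence the projection $\zeta_D$ of $\zeta$ on $\mathcal P_D$ converges to $\zeta$. Put $\Sigma=\int\psi\psi^\top g$, which is positive definite, and $b=\int(v_1\cdot\nabla\psi)g=\int\psi\zeta g$. Then
\[
\zeta_D=b^\top\Sigma^{-1}\psi,\qquad I_D:=\|\zeta_D\|^2=b^\top\Sigma^{-1}b\uparrow I.
\]
Also $I_1>0$, because $\mathcal P_1$ consists of all the linear functions, so that $b\neq0$.

For $t\in\Z$ and $x\in\Z^d+(m-f)v_1$, let
\[
Q_t(x)=\frac1J\sum_jG_m\Big(\frac{x-a_kv_j+t(v_j-v_1)}m\Big).
\]
By \eqref{row}, $m^{-d}Q_t(x)$ is the probability that a row equals $x+fv_1$ after $t$ tokens are moved from type $k$ to type $1$.

\begin{lemma}\label{lem_dqm}
Fix a stream, and a sequence of $m$'s along which $a_k/m\to P_k$ and $\|G_m-g_k\|_{C^2}\to0$. If $0\neq t=o(m)$, then
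\[
m^{-d}\sum_x\Big(\frac mt\big(\sqrt{Q_t(x)}-\sqrt{Q_0(x)}\big)-\frac12\zeta_D(x/m)\sqrt{Q_0(x)}\Big)^2\longrightarrow\frac14\|\zeta^{(k)}-\zeta_D\|^2.
\]
\end{lemma}

\begin{proof}
We use a discrete form of Glaeser's inequality. If $q\geq0$ on $\Z$ has second differences at most $\beta$, where $\beta>0$, then
\begin{equation}\label{glaeser}
|\sqrt{q(x+1)}-\sqrt{q(x)}|\leq\sqrt\beta.
\end{equation}
Indeed, by symmetry suppose $\delta=q(x+1)-q(x)\geq0$, and let $n=\lfloor\sqrt{q(x)/\beta}\rfloor+1$. From
\[
0\leq q(x-n)\leq q(x)-n\delta+\beta n(n+1)/2
\]
we get $\delta\leq2\sqrt{\beta q(x)}+\beta$, which is \eqref{glaeser}. Only second differences within distance $n$ of $x$ were used.

Write the sum in the lemma as an integral over $y$, evaluating the summand at the lattice point nearest to $my$. The integrand vanishes outside a fixed compact set. Apply \eqref{glaeser} to $G_m(\cdot/m)$ along coordinate lines, with $\beta=C/m^2$. Since the difference of the square roots of two averages is at most the largest difference of the square roots of their terms, the integrand is bounded.

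Where $g(y)>0$, the integrand converges to $(\zeta^{(k)}-\zeta_D)^2g/4$, by Taylor's formula. The gradient of a smooth function vanishes almost everywhere on its zero set. Applying this twice, for almost every zero $y$ of $g$, both $g_k$ and its Hessian vanish at all the points $y-P_kv_j$. Within distance $o(m)$ of the corresponding lattice points, $G_m(\cdot/m)$ is $o(1)$ and has second differences $o(m^{-2})$. So \eqref{glaeser} applies there with $\beta=\epsilon/m^2$ and $n=o(m)$, for any $\epsilon>0$, and the integrand tends to zero. Dominated convergence completes the proof.
\end{proof}

\subsection{Completion of the proof}

Fix $k$, $D$ and $M\geq1$, and a sequence with $m\wedge N\to\infty$. By passing to subsequences, we may assume that the convergence in Lemma \ref{lem_llt} is almost sure. Put $\sigma=m/\sqrt N$ and $\mathcal W=\{t\in\Z:|t|\leq M\sigma\}$. In the first three steps we condition on the stream.

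\emph{Step 1: the statistics.} The vectors $W_n=(Z_n-fv_1)/m$ are i.i.d.\ and bounded. Their law converges weakly to $g$ and is exactly permutation invariant, so $\E\psi(W_n)=0$. Therefore $\Delta=N^{-1/2}\sum_n\zeta_D(W_n)$ is asymptotically $\mathcal N(0,I_D)$. By \eqref{mean}, $\tilde f-f=O_p(\sigma)$. Hence $\hat\Sigma\to\Sigma$ and $\hat b\to b$ in probability, and
\[
\bar\psi=\frac1N\sum_n\psi(W_n)+\frac{f-\tilde f}m\,(b+o_p(1)).
\]
Consequently
\begin{equation}\label{onestep}
\hat I=I_D+o_p(1),\qquad\hat I(\hat f-f)/\sigma=\Delta+o_p(1).
\end{equation}

\emph{Step 2: discrete Gaussian laws.} Let $\Gamma(x,y)$ be the law on $\Z$ with weights $\exp\{xt/\sigma-yt^2/(2\sigma^2)\}$. Let $(x,y)$ range over a compact subset of $\R\times(0,\infty)$. The total weight is at least $c(1+\sigma)$. The weight of $\{j\leq|t|/\sigma<j+1\}$ is at most $C(1+\sigma)e^{-cj^2}$. So, uniformly in $\sigma>0$, $\Gamma(x,y)(\mathcal W^c)\to0$ as $M\to\infty$, and $\Gamma$ is uniformly continuous in total variation on the compact set.

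Since $I_1\leq I_D\leq I$, the first property shows that, unconditionally,
\[
\epsilon(M):=\sup_D\limsup_{m\wedge N\to\infty}\E\,\Gamma(\Delta,I_D)(\mathcal W^c)\longrightarrow0\qquad(M\to\infty).
\]
The second property and \eqref{onestep} show that $\hat\Gamma:=\mathcal N_\Z(\hat f,\sigma^2/\hat I)$ is within $o_p(1)$ in total variation of the translate of $\Gamma(\Delta,I_D)$ by $f$.

\emph{Step 3: the one-dimensional posterior.} Let $w=(1,0,\ldots,0,-1)\in\Z^k$, and let $\Pi'$ be the posterior given the sketch and the line $a+\Z w$. For large $m$,
\[
\Pi'(f+t)\propto A_t:=\frac{\pi(a+tw)}{\pi(a)}L_t,\qquad L_t=\prod_{n=1}^N\frac{Q_t(mW_n)}{Q_0(mW_n)}.
\]
By Lemma \ref{lem_flat}, the ratio of prior probabilities is $1+o(1)$, uniformly on $\mathcal W$.

Tilt the law $m^{-d}Q_0(x)$ by $\exp\{(t/m)\zeta_D(x/m)\}$ and normalize it. As $\zeta_D(W_n)$ is bounded and centred, the likelihood ratio of $N$ tilted rows is
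\[
\tilde L_t=(1+o(1))E_t,\qquad E_t=\exp\{\Delta t/\sigma-I_Dt^2/(2\sigma^2)\},
\]
with a deterministic $o(1)$, uniform on $\mathcal W$. The square root of the tilted likelihood ratio of one row is $1+(t/2m)\zeta_D+O(t^2/m^2)$. Put $\eta=\|\zeta^{(k)}-\zeta_D\|$. By Lemma \ref{lem_dqm}, the square roots of the tilted law and of $m^{-d}Q_t$ are within $(|t|/m)(\eta/2+o(1))$ in $\ell^2$, uniformly on $\mathcal W$. The $\ell^1$ distance between the $N$-fold products is at most $2\sqrt N$ times this. Since $\E L_t\leq1=\E\tilde L_t$, we obtain
\[
\max_{t\in\mathcal W}\E|A_t-E_t|\leq M\eta+o(1).
\]
Pairing $t$ with $-t$ gives $\sum_{\mathcal W}E_t\geq|\mathcal W|e^{-M^2I/2}$. The laws on $\mathcal W$ proportional to $A_t$ and $E_t$ are within $\sum_{\mathcal W}|A_t-E_t|/\sum_{\mathcal W}E_t$ in total variation. Their expected distance is thus at most $M\eta e^{M^2I/2}+o(1)$.

\emph{Step 4: averaging.} Let $f'$ be drawn from $\Pi'$. Then $f$ and $f'$ are conditionally i.i.d., so \eqref{mean} gives $\E(f'-f)^2\leq2\sigma^2$. Hence $\E\,\Pi'(f+\mathcal W^c)\leq2/M^2$. Combining the steps,
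\[
\limsup\E\,\TV(\Pi',\hat\Gamma)\leq\frac2{M^2}+\epsilon(M)+\E\min\big\{1,Me^{M^2I/2}\|\zeta^{(k)}-\zeta_D\|\big\}.
\]
Now $\Pi=\E[\Pi'\mid\mathbf C]$, and $\hat\Gamma$ is a function of $\mathbf C$. By Jensen's inequality the same bound holds for $\Pi$. Let $k\to\infty$, then $D\to\infty$, then $M\to\infty$. This gives
\[
\lim_{D\to\infty}\limsup_{m\wedge N\to\infty}\E\,\TV(\Pi,\hat\Gamma)=0.
\]
For each $D$, \eqref{onestep} gives $\hat I\to I_D$ and the standard Gaussian limit. Since $I_D\uparrow I$, a diagonal argument proves the theorem.\qed

\section{Proof of Proposition \ref{prop_min}}\label{app_min}

Let $k=\lceil2J\log N\rceil+1$ and $r=mN^{-\epsilon/2}$. With probability at least $1-N(1-1/J)^{k-1}\geq1-1/N$, every row puts one of the types $2,\ldots,k$ in bucket $1$. On this event $\hat f^{\text{(CMS)}}$ equals one of the variables
\[
M_i=\min\{C_{n,1}:U_{n,i}=1\},\qquad2\leq i\leq k.
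\]
Given the labels, moving tokens between types $i$ and $1$ changes $f$ and leaves $M_i$ unchanged. By Lemma \ref{lem_flat}, the probability that $a$ is $(k,r)$-good and $|\phi(M_i)-f|\leq mN^{-\epsilon}$ is at most $Ck(2mN^{-\epsilon}+1)/r$, for every $\phi$. The limit superior in the proposition is therefore at most
\[
N^{-1}+Ck^2N^{-\epsilon/2}+\Pr\Big[\min_{i\leq k}P_i\leq N^{-\epsilon/2}\Big].
\]
For $i\leq k$ we have $P_i\geq B_i\prod_{j\leq k}(1-B_j)$. Moreover, $\Pr[B_i\leq x]\leq C(ix)^{1-\alpha}$ and $\E[-\log(1-B_j)]\leq C/j$. So the last term is at most $Ck^2N^{-(1-\alpha)\epsilon/4}+C\log k/\log N$, which tends to zero.\qed

\section{Proof of Theorem \ref{teo_rec}}\label{app_rec}

\subsection{Part i)}

If $N/m^2\to\infty$, then rounding $\tilde f$ recovers $f$, by \eqref{mean}. By pairing $t$ with $-t$, every atom of $\mathcal N_\Z(x,s^2)$ has mass at most $1/\sum_{t\in\Z}e^{-t^2/(2s^2)}$. Suppose $N\leq Am^2$ along a subsequence. Monotonicity in $N$ and Theorem \ref{teo_bvm}, applied with $\lceil Am^2\rceil$ rows, give along it
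\[
\limsup\rho_{m,N}\leq\E\Big[\Big(\sum_{t\in\Z}e^{-AIt^2/2}\Big)^{-1}\Big].
\]
This is less than one, and it tends to zero as $A\to0$.

\subsection{The Poisson model and the lower bound in part ii)}

From now on $\alpha=0$ and $\kappa=\log J/(J-1)$. By convexity,
\begin{equation}\label{entropy}
n\log n\leq J\kappa(n-1),\qquad1\leq n\leq J.
\end{equation}
By \eqref{eppf}, the probability that $c_j$ types other than the query have frequency $j$, for each $j\leq m$, is
\[
\frac{m!}{(\theta+1)_{(m)}}\prod_{j\leq m}\frac{(\theta/j)^{c_j}}{c_j!}\,\mathbf 1\Big\{\sum_jjc_j\leq m\Big\}.
\]
In the \emph{Poisson model} there are independent $\text{Poisson}(\theta/j)$ numbers of items of size $j$, for $j\leq m$. Since $(\theta+1)_{(m)}/m!\asymp m^\theta$, the law above has a bounded density with respect to this model. So events of small probability in the Poisson model have small probability under the DP.

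We write $a_i$ for the sizes of the items. For a labelling $\varepsilon$ of the items by $[J]$, put $Y(\varepsilon)=\sum_ia_iv_{\varepsilon_i}$. Group the sizes into bins $[2^s,2^{s+1})$, $s\geq0$, merging an incomplete last bin with the previous one. Given the number of items in each bin, the sizes are independent. An item in bin $s$ takes any given size with probability at most $2^{1-s}$.

We shall also use that
\begin{equation}\label{good}
\Pr[a\text{ is }(k,\sqrt m)\text{-good}]\to1\qquad\text{if }k=o(\log m).
\end{equation}
Indeed, the first $\lfloor m^{1/4}\rfloor$ tokens contain at least $k$ types with probability tending to one. Also $\Pr[f=l]=\theta(m-l+1)_{(l)}/(\theta+m-l)_{(l+1)}\leq C/m$ for $l\leq m/2$. By exchangeability, each of these tokens has a type of count below $\sqrt m$ with probability $O(m^{-1/2})$.

Now let $N=o(\log m)$, and choose $k$ with $N\ll k\ll\log m$. Let $b_i\in\{0,1\}^{NJ}$ indicate the buckets of type $i$ before the cyclic shifts, so that $b_1,\ldots,b_k$ are i.i.d. Any $2NJ$ of them satisfy a non-trivial integer relation $\sum_iw_ib_i=0$ with $|w_i|\leq k$. This is because their $(k+1)^{2NJ}$ combinations with coefficients in $\{0,\ldots,k\}$ take at most $(k^2+1)^{NJ}$ values. Thus fewer than $2NJ$ indices lie outside the supports of all such relations. By exchangeability, with probability at least $1-2NJ/k$ there is a relation with $w_1\neq0$.

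This $w$ depends only on the labels and has zero sum. The sketch is constant on each line $a+\Z w$, so an estimator is correct on at most one point of the line. Lemma \ref{lem_flat} and \eqref{good} give
\[
\rho_{m,N}\leq2NJ/k+Ck^3/\sqrt m+o(1)\longrightarrow0.
\]

\subsection{The upper bound in part ii)}

Let $\mu$ be the law of $Y(\varepsilon)$ under uniform labels, given the sizes, and let $\mu+x$ be its translate by $x$.

\begin{lemma}\label{lem_sub}
Let $\theta\kappa<1$ and $\tau=\min_{t\in\Z\setminus\{0\}}\TV(\mu,\mu+te_1)$. In the Poisson model, $\sup_m\Pr[\tau\leq\delta]\to0$ as $\delta\to0$.
\end{lemma}

\begin{proof}
Choose $\theta'>\theta$ and an integer $r>3$ such that $\beta:=1-\theta'\kappa-1/\log_3r>0$. Call a labelling \emph{regular} if, for every $s$, each label is carried by at most $\theta's\log2/J+B$ items in bins $0,\ldots,s$. By the strong law for the Poisson process, a uniform labelling $\varepsilon^0$ is regular with probability tending to one as $B\to\infty$, uniformly in $m$.

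Let $F$ be the event that $\varepsilon^0$ is regular and that there are an integer $t>t_0$ and regular labellings $\varepsilon^1,\ldots,\varepsilon^r$ with
\begin{equation}\label{ap}
Y(\varepsilon^j)=Y(\varepsilon^0)+jte_1,\qquad j=1,\ldots,r.
\end{equation}
We claim that, for fixed $B$, $\sup_m\Pr[F]\to0$ as $t_0\to\infty$.

Condition on the bins of the items and on a regular $\varepsilon^0$, and order the items by non-increasing bin. Associate with a tuple $(\varepsilon^1,\ldots,\varepsilon^r)$ the vectors
\[
\omega_i=(v_{\varepsilon^j_i}-v_{\varepsilon^0_i})_{j\leq r}\in\{-1,0,1\}^{dr}.
\]
Then \eqref{ap} reads $\sum_ia_i\omega_i=t\lambda$, with $\lambda=(e_1,2e_1,\ldots,re_1)$. Call $i$ a \emph{pivot} if $\omega_i$ is not in the span of its predecessors. Let $i_1<\cdots<i_q$ be the pivots, so that $q\leq dr$, and let $s_1\geq\cdots\geq s_q$ be their bins. Let $H_p$ be the span of the first $p$ pivot vectors, with $H_0=\{0\}$. Fix the pivots and their vectors.

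\emph{Probability of one tuple.} The relation requires $\lambda\in H_q$. Let $p^*$ be the first $p$ with $\lambda\in H_p$. The coordinates of a vector in $H_p$ take at most $3^p$ values, and those of $\lambda$ take at least $r$. So $p^*\geq\log_3r$, and $s_{p^*}\leq\sum_ps_p/\log_3r$. The pivot vectors other than the $p^*$-th are linearly independent modulo $\lambda$. Given all other sizes, the relation therefore determines the sizes of these pivots. The probability that it holds for some $t$ is at most
\begin{equation}\label{prob}
\prod_{p\neq p^*}2^{1-s_p}\leq C\,2^{-(1-1/\log_3r)\sum_ps_p}.
\end{equation}

\emph{Number of regular tuples.} Write $x=(x_1,\ldots,x_r)$ with $x_j\in\R^d$, and put
\[
H_p^j=\{x_j:x\in H_p,\ x_1=\cdots=x_{j-1}=0\}.
\]
Then $\sum_j\dim H_p^j=p$. Call labels $u,u'$ equivalent if $v_u-v_{u'}\in H_p^j$, and let $n_p^j(u)$ be the size of the class of $u$. It is non-decreasing in $p$, and $n_0^j(u)=1$. The $v_u$'s are affinely independent, so $J$ minus the number of classes is at most $\dim H_p^j$. By \eqref{entropy},
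\begin{equation}\label{classes}
\sum_{j,u}\log n_p^j(u)\leq J\kappa p.
\end{equation}

Let $p(i)$ be the number of pivots not exceeding $i$, so that $\omega_i\in H_{p(i)}$. Given $\varepsilon_i^0,\ldots,\varepsilon_i^{j-1}$, the possible values of $\varepsilon_i^j$ lie in one class. Summing successively over the labels, we get
\begin{equation}\label{kraft}
\sum_{\text{tuples}}\ \prod_{i,j}\frac1{n_{p(i)}^j(\varepsilon_i^j)}\leq1.
\end{equation}
Let $x_p=\theta's_p\log2/J+B$. In a regular labelling, at most $x_p$ items $i\geq i_p$ carry any given label. For a regular tuple, therefore,
\[
\sum_{i,j}\log n_{p(i)}^j(\varepsilon_i^j)\leq\sum_px_p\sum_{j,u}\log\frac{n_p^j(u)}{n_{p-1}^j(u)}\leq J\kappa\sum_px_p.
\]
The last step is summation by parts, using \eqref{classes} and $x_1\geq\cdots\geq x_q\geq0$. By \eqref{kraft}, there are at most $C\,2^{\theta'\kappa\sum_ps_p}$ regular tuples.

\emph{The union bound.} Together with \eqref{prob}, each choice of pivots and pivot vectors contributes at most $C\,2^{-\beta s_1}$. As $\varepsilon^0$ is regular, there are at most $C(s+1)^{dr}$ choices with $s_1=s$. For these, the relation forces $t\leq\sum_{i\geq i_1}a_i\leq C(s+1)2^s$. Hence
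\[
\Pr[F]\leq C\sum_{s:\,C(s+1)2^s>t_0}(s+1)^{dr}2^{-\beta s},
\]
which proves the claim.

Finally, let $t_0$ be an integer and $\delta=1/(4r^2(t_0+1))$. Suppose $\tau\leq\delta$. By the triangle inequality there is $t>t_0$ with $\TV(\mu,\mu+jte_1)\leq1/(4r)$ for all $j\leq r$. Let $\epsilon$ be the probability, given the sizes, that $\varepsilon^0$ is not regular. The values of regular labellings have $\mu$-measure at least $1-\epsilon$. So $F$ has conditional probability at least $3/4-(r+1)\epsilon$. Thus
\[
\tfrac34\Pr[\tau\leq\delta]\leq\Pr[F]+(r+1)\E\epsilon.
\]
Choose first $B$ and then $t_0$ large.
\end{proof}

Let $\kappa\theta<1$, and let $\mathsf a$ consist of $f$ and the multiset of the other frequencies. Given $\mathsf a$, the rows are i.i.d.\ with law $\mu_{\mathsf a}=\mu+fv_1$. Let $\mathsf a'$ be a draw from the posterior of $\mathsf a$, with point query $f'$.

Let $T$ be the linear map exchanging $v_1$ and $v_2$ and fixing the other $v_j$'s, so that $Te_1=-e_1$. Then $\mu_{\mathsf a}$ is invariant under $T_f:x\mapsto Tx-fe_1$, and $\mu_{\mathsf a'}$ is invariant under $T_{f'}$. The map $T_{f'}T_f$ is translation by $(f-f')e_1$. If $f'\neq f$, it follows that
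\[
\tau\leq\TV(\mu_{\mathsf a},T_{f'}T_f\mu_{\mathsf a})=\TV(\mu_{\mathsf a},T_{f'}\mu_{\mathsf a})\leq2\TV(\mu_{\mathsf a},\mu_{\mathsf a'}).
\]
If also $\tau>\delta$, the Hellinger affinity of the two laws is at most $(1-\delta^2/4)^{1/2}\leq e^{-\delta^2/8}$. The probability of any one such pair is then
\[
\sum_{\mathbf c}\frac{\Pr[\mathsf a,\mathbf c]\Pr[\mathsf a',\mathbf c]}{\Pr[\mathbf c]}\leq\sum_{\mathbf c}\sqrt{\Pr[\mathsf a,\mathbf c]\Pr[\mathsf a',\mathbf c]}\leq e^{-N\delta^2/8}.
\]
Both $\mathsf a$ and $\mathsf a'$ follow the prior. With probability tending to one they have at most $2\theta\log m$ other types, and there are at most $(m+1)^{2\theta\log m}$ such configurations. Therefore
\[
1-\rho_{m,N}\leq\Pr[f'\neq f]\leq o(1)+\Pr[\tau\leq\delta]+(m+1)^{4\theta\log m}e^{-N\delta^2/8}.
\]
If $N/(\log m)^2\to\infty$, the last term vanishes. Lemma \ref{lem_sub} completes the proof of part ii).

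\subsection{Part iii)}

Let $M=2^S$ be the largest power of two not exceeding $\sqrt m$. Let $\mu_0$ be defined as $\mu$, but using only the items of size less than $M$.

\begin{lemma}\label{lem_super}
If $\theta\kappa>1$, there is $\gamma'>0$ such that $\max_{j\leq d}\TV(\mu_0,\mu_0+e_j)\leq m^{-\gamma'}$ with probability tending to one in the Poisson model.
\end{lemma}

\begin{proof}
Write $\theta=\theta_1+\theta_2$ with $\theta_1\kappa>1$ and $0<\theta_2\leq1$. Split the items into independent Poisson families with these parameters, so that $\mu_0=\mu_1*\mu_2$.

\emph{The first family.} Fix $\theta'\in(1/\kappa,\theta_1)$ and $\delta>0$. Call a labelling \emph{rich} if, for every $s<S$, each label is carried by at least $\theta'(S-s)\log2/J-\delta S$ items in bins $s,\ldots,S-1$. Under uniform labels these numbers are Poisson with mean at least $\theta_1(S-s)\log2/J$. By the Chernoff bound, a uniform labelling is rich except with probability $JSe^{-c\delta S}$.

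Let $\mu_1'\leq\mu_1$ be the contribution of rich labellings. With independent uniform labellings $\varepsilon,\varepsilon'$,
\[
\E\|\mu_1'\|_2^2\leq\Pr[Y(\varepsilon)=Y(\varepsilon'),\ \varepsilon\text{ rich}].
\]
Condition on the bins and on a rich $\varepsilon$. Put $\eta_1=0$ and $\eta_{j+1}=\xi_j$, regarded as points of the circle $\R/2\pi\Z$ with its distance $|\cdot|$. By Fourier inversion, the conditional probability is at most the average over $\xi\in[-\pi,\pi]^d$ of
\begin{equation}\label{four}
\prod_i\frac1J\sum_{u=1}^J\big|\E e^{\mathrm ia_i(\eta_{\varepsilon_i}-\eta_u)}\big|.
\end{equation}

For an item in bin $s$, summation by parts gives $|\E e^{\mathrm ia_i\eta}|\leq C/(2^s|\eta|)$. Join two labels $u,u'$ at level $s$ if $|\eta_u-\eta_{u'}|\leq A2^{-s}$. Let $k_s$ be the number of connected components, and $n_s(u)$ the size of the component of $u$. Put $\vartheta=1/(\theta'\kappa)<1$. If $A\geq\pi$ is a large enough constant, an item with bin $s$ and label $u$ contributes to \eqref{four} a factor of at most
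\[
\min\{1,n_s(u)/J+C/A\}\leq(n_s(u)/J)^\vartheta.
\]
The numbers $\log(J/n_s(u))$ lie in $[0,\log J]$ and are non-decreasing in $s$. By \eqref{entropy}, their sum over $u$ is at least $J\kappa(k_s-1)$. Richness and summation by parts thus bound \eqref{four} by
\[
\exp\Big\{-\vartheta\Big(\theta'\kappa\log2\sum_{s<S}(k_s-1)-\delta SJ\log J\Big)\Big\}\leq J^{\delta JS}\,2^{-\sum_{s<S}(k_s-1)}.
\]

Take a minimum spanning tree of $\eta_1,\ldots,\eta_J$. Exactly $k_s-1$ of its edges are longer than $A2^{-s}$. Hence
\[
2^{-\sum_{s<S}(k_s-1)}\leq\prod_{\text{edges }uu'}\min\Big\{1,\frac{2A}{M|\eta_u-\eta_{u'}|}\Big\}.
\]
For any fixed tree on $[J]$, the $d$ edge differences are independent and uniform on the circle when $\xi$ is uniform. Summing over trees gives
\begin{equation}\label{l2}
\E\|\mu_1'\|_2^2\leq CJ^{\delta JS}(S/M)^d.
\end{equation}

\emph{The second family.} Let $\chi(\xi)=J^{-1}\sum_ue^{\mathrm i\xi\cdot v_u}$. Then $1-|\chi(\xi)|^2\geq2(1-\cos\xi_j)/J^2$. Also $\sum_{n<M}(1-\cos n\xi_j)/n\geq\log(M|\xi_j|)-C$ for $|\xi_j|\leq\pi$. With $\beta=2\theta_2/J^2<2$, this gives
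\[
\E|\hat\mu_2(\xi)|^2=\exp\Big\{-\theta_2\sum_{n<M}\frac{1-|\chi(n\xi)|^2}n\Big\}\leq C(M|\xi_j|)^{-\beta}.
\]
Therefore $|e^{\mathrm i\xi_j}-1|^2\,\E|\hat\mu_2(\xi)|^2\leq CM^{-\beta}$.

\emph{The convolution.} Let $\mu'=\mu_1'*\mu_2$. By Parseval's identity, independence and \eqref{l2},
\[
\E\|\mu'-(\mu'+e_j)\|_2^2\leq CJ^{\delta JS}S^dM^{-d-\beta}.
\]
The total size of the items has mean at most $\theta M$, so $\mu'$ is supported on $O_p(M^d)$ points. Choose $\delta$ so that $J^{\delta JS}\leq M^{\beta/4}$. The Cauchy-Schwarz inequality gives $\|\mu'-(\mu'+e_j)\|_1=O_p(M^{-\beta/4})$. Since $\E\|\mu_0-\mu'\|_1\leq JSe^{-c\delta S}$, the lemma follows.
\end{proof}

Fix $0<\gamma<\min\{\gamma'/2,1/4\}$. Let $N\leq m^\gamma$, $n=\lceil m^\gamma\rceil$ and $w=(1,-1)$. Let $\mathcal G$ be the set of $(2,\sqrt m)$-good vectors $a$ whose types other than the query satisfy the conclusion of Lemma \ref{lem_super}. By that lemma and \eqref{good}, $\pi(\mathcal G)\to1$.

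Take $a\in\mathcal G$ and $1\leq t\leq n$. For large $m$, Lemma \ref{lem_flat} gives $\pi(a)\leq2\pi(a+tw)$. Replacing $a$ by $a+tw$ adds $t(v_1-v_{U_{\cdot,2}})$ to each row, and this vector is $0$ or some $-te_j$. Each row contains a summand with law $\mu_0$, independent of the labels of the types of count at least $M$, which include type $2$. So the laws of the two sketches are within $Ntm^{-\gamma'}$ in total variation. Summing over $a\in\mathcal G$, any estimator $f^*$ satisfies
\[
\Pr[f^*=f,\ a\in\mathcal G]\leq2\Pr[f^*=f-t]+Nnm^{-\gamma'}.
\]
The events on the right are disjoint for different $t$. Averaging over $t=1,\ldots,n$ gives
\[
\rho_{m,N}\leq\pi(\mathcal G^c)+2/n+Nnm^{-\gamma'}\longrightarrow0.
\]
This completes the proof of Theorem \ref{teo_rec}.\qed

\end{document}
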